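# The price of heteroscedasticity and heavy tails in testing for zero mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $y=f+\varepsilon$ of $\mathbb R^n$ is observed, with independent symmetric errors that may have different distributions. Durot and Rozenholc showed that, given enough smoothness and enough moments, a test of $f=0$ with nonasymptotic level attains the Gaussian rate over Hölder classes. We determine how far this extends to arbitrary classes of alternatives, when $|f_i|\le1$ and $E|\varepsilon_i|^q\le1$. The loss is the largest Gaussian noise level at which a class can be detectable while being undetectable in this model. For signals constant on cells of $r\ge2$ points, the loss has order $n^{(2-rq)_+/(4(2+rq))}$, so it is bounded exactly when $q\ge2/r$. We also find its order for the subclasses of a Hölder ball of smoothness $s\le1$ on a regular grid. There it is bounded exactly when $s\ge1/4$ if $q\ge2$, and exactly when $s\ge1/2$ if $q<2$. The tests depend on the class and are not computationally efficient.

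*Key words:* minimax hypothesis testing, symmetrization, heteroscedasticity, heavy tails.

## 1. Introduction

Let $y=f+\varepsilon$, where $f\in\mathbb R^n$ is unknown and the $\varepsilon_i$ are independent and symmetric about zero. We wish to test $H_0:f=0$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test, possibly randomized, is called *exact* if its level is at most $\alpha$ for all such errors.

Durot and Rozenholc (2006) built an exact test from sign flips and projections onto partitions. For a bounded regression function of Hölder smoothness $s$, it attains the adaptive Gaussian rate of Spokoiny (1996). They prove this for $s>1/4$ under a Bernstein-type condition, and for $s\ge1/4+1/p$ under moments of order $2p\ge4$. Their bounds improve with the number of moments and with the size of the cells, and cells with one point give no power. We ask how many moments, and how many points per cell, allow exact tests to match the Gaussian performance against *every* class of alternatives.

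Fix $q>0$. Call the errors *admissible* if in addition $E|\varepsilon_i|^q\le1$ for all $i$. (When $q<1$, $f$ is the centre of symmetry of $y$.) A class $\mathcal F\subset\mathbb R^n$ is *$q$-detectable* if some exact test has power at least $1-\beta$ for all $f\in\mathcal F$ and all admissible errors.

The benchmark is $\sigma_G(\mathcal F)$, the supremum of those $\sigma$ for which a level $\alpha$ test of $\mathcal N(0,\sigma^2I)$ has power at least $1-\beta$ against all $\mathcal N(f,\sigma^2I)$, $f\in\mathcal F$. With $\sup\emptyset=0$, the *loss* on a set of signals $\mathcal S$ is
$$\Lambda_q(\mathcal S)=\sup\{\sigma_G(\mathcal F):\ \mathcal F\subset\mathcal S\text{ is not }q\text{-detectable}\}.$$
Gaussian errors of small variance are admissible. A bounded loss therefore means that the two problems are equally hard for all subclasses of $\mathcal S$, up to a constant factor in the noise level.

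We compute the order of the loss for signals bounded by one that oscillate by at most $\ell$ on each cell of a partition into cells of $r\ge2$ points. It is
$$\lambda_n=n^{\vartheta(rq)/2}+(1+n\ell^2)^{\vartheta(q)}+\ell n^{1/4},\qquad \vartheta(x)=\frac{(2-x)_+}{2(2+x)}.\tag{1}$$
For example, if $f$ is constant on pairs, a first moment is enough for every class, and no lower moment is.

Several earlier works treat general classes. The second moment method gives Gaussian lower bounds for any class; see Ingster and Suslina (2003). For Gaussian noise and a general set of shifts, Theorem 2 of the preprint [1] compares the testing affinity with the smallest second moment of a mixture likelihood ratio. Shamov (2016) discusses a related question of Kahane. Our Theorem 1 is a sign-flip counterpart of this converse to the second moment method, and we use it as a tool. Kunisky (2024) compares known noise channels with the Gaussian one, for tests of low coordinate degree. We borrow from that literature the comparison of a product kernel with an exponential kernel. Peng, Prasadan and Neykov (2026) study estimation over star-shaped sets, including symmetric noise with finite variance. To our knowledge, the critical moment $2/r$ and the order (1) are new.

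Section 2 constructs the test. Section 3 gives the upper and lower bounds on the loss. Section 4 treats Hölder regression, and Section 5 contains the proofs.

## 2. The Testing Procedure

**Notation.**

- Products, squares and absolute values of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.
- The vector $w$ has independent uniform signs and $\xi$ is standard Gaussian. Both are independent of everything else. The standard Gaussian distribution function is $\Phi$.
- A partition $m$ of $\{1,\dots,n\}$ has $D_m$ cells, and $\Pi_m$ projects onto the vectors constant on each cell.
- For $0\le\ell\le2$, $\mathcal S(m,\ell)$ is the set of $f\in[-1,1]^n$ such that $|f_i-f_k|\le\ell$ whenever $i$ and $k$ share a cell.
- The positive constants $c,C,C_0$ depend only on $\alpha,\beta,q,r$. The first two may change from line to line.

Suppose all cells of $m$ have at least $r\ge2$ points, and let $\emptyset\ne\mathcal F\subset\mathcal S(m,\ell)$. Split the cells into blocks $B_1,\dots,B_D$, each with between $r$ and $2r-1$ points.

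The idea is as follows. Clipping $y_i$ controls its variance, but multiplies $f_i$ by an unknown factor that varies with $i$. For some classes this destroys the signal. We therefore let another observation of the block take over when $y_i$ is clipped. To first order, the factors then add up to one unless the whole block is large. This event is rare, because the smallest of $r$ observations in absolute value has $rq$ moments.

**Local statistics.** Put $q_1=q\wedge2$, $q_2=rq\wedge2$ and
$$K_1=(1+n\ell^2)^{1/(2+q_1)},\qquad K_2=n^{1/(4+2q_2)},\qquad \tau=K_1^{1-q_1/2}+K_2^{1-q_2/2}.$$
Then $\tau\ge1$, $\lambda_n=\tau+\ell n^{1/4}$ and
$$K_1^{-q_1}\ell\sqrt n+K_2^{-q_2}n^{1/4}\le\tau.\tag{2}$$
Fix $i$ in a block $B$. For $z\in\mathbb R^B$ and $k\in B$, let $\mu_k=K_2\wedge\min_{j\in B\setminus\{k\}}|z_j|$. Define
$$T_i=K_1\vee\mu_i,\qquad T_k=\mu_k\mathbf 1_{|z_i|\ge K_1}\quad(k\ne i),\qquad g_i(z)=\sum_{k\in B}\operatorname{sign}(z_k)\,(|z_k|\wedge T_k).$$
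Let $\bar g_i(y)=E_\xi\, g_i(y_B+\xi_B)$. If $i_1,i_2$ are the first two points of $B$, let
$$h_B(y)=(2\Phi(y_{i_1})-1)(2\Phi(y_{i_2})-1).$$

We arrange these statistics into $2r$ vectors of $\mathbb R^D$. Set $X^0_j=h_{B_j}(y)$. For $1\le k\le2r-1$, set $X^k_j=\bar g_i(y)/(C_0\tau)$ if $i$ is the $k$th point of $B_j$, and $X^k_j=0$ if there is no such point. The constant $C_0$ comes from Lemma 1. Each $X^k$ has independent coordinates.

**Combination.** For a multilinear polynomial $p(x)=\sum_Ap_Ax_A$ on $\mathbb R^D$, where $x_A=\prod_{j\in A}x_j$, put
$$S_p(x)=\sum_J(\partial_Jp(x))^2\prod_{j\in J}(2x_j^2+2),\qquad V_p(x)=\sum_Ap_A^2\prod_{j\in A}(3x_j^2+2).$$
Both sums run over subsets of $\{1,\dots,D\}$, and $\partial_J=\prod_{j\in J}\partial_j$.

An *alternative* $\omega$ consists of some $f\in\mathcal F$ and an admissible error distribution. Write $G^k(\omega)=E_\omega X^k$ and $\Psi(x)=(5^{-|A|/2}x_A)_A$. Let $v=(v_0,\dots,v_{2r-1})$ be the point of least norm in the closed convex hull of the vectors
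$$\big(\Psi(G^0(\omega)),\dots,\Psi(G^{2r-1}(\omega))\big),$$
as $\omega$ ranges over all alternatives. Set $M=\|v\|^2$ and $p_k(x)=\langle v_k,\Psi(x)\rangle/M$. The constant term of $p_k$ is $1/M$, so $V_{p_k}>0$. The critical region is
$$\sum_{k=0}^{2r-1}\frac{S_{p_k}(X^k)}{V_{p_k}(X^k)}\ge\frac{2r}\alpha.\tag{3}$$

**Theorem 1.** *Let all cells of $m$ have at least $r\ge2$ points, and let $\emptyset\ne\mathcal F\subset\mathcal S(m,\ell)$. The test (3) is exact. For $f\in\mathcal F$ and admissible errors, its second kind error probability is at most $(8r^3/(\alpha M))^{1/2}$.*

**Remarks.**

- The level requires no moment. Unlike the test of Durot and Rozenholc, (3) is tuned to a known bound on the scale of $f$ and $\varepsilon$, normalized here to one.
- Some bound on $f$ is necessary. If $f$ is supported on $r$ points, randomizing these $r$ signs of $y$ produces a null distribution. An exact test then has power at most $2^r\alpha$, however large $f$ is.

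## 3. Power

**Theorem 2.** *Let $q>0$ and $0\le\ell\le2$. If all cells of $m$ have at least $r\ge2$ points, then*
$$\Lambda_q(\mathcal S(m,\ell))\le C\lambda_n.$$

No other test improves on this order.

**Theorem 3.** *Let $q>0$.*

1. *If all cells of $m$ have exactly $r\ge2$ points and $0\le\ell\le2$, then $\Lambda_q(\mathcal S(m,\ell))\ge c\lambda_n$.*
2. *If $n^{-1/2}\le L\le1$, then $\Lambda_q([-L,L]^n)\ge c\{(nL^2)^{\vartheta(q)}+Ln^{1/4}\}$.*

Each class used in the proof remains undetectable when the level is required only under one particular i.i.d. error distribution. The errors under the alternative are mixtures of two centred Gaussian distributions.

The term $\ell n^{1/4}$ comes from signals whose signs look random. The other two terms of (1) come from the interaction of heavy tails with heteroscedasticity. The next result shows that heavy tails alone cost nothing when $\ell=O(n^{-1/4})$.

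**Theorem 4.** *Under the assumptions of Theorem 2, suppose that power is required only for admissible errors that are identically distributed. Then, for every $q>0$, the loss on $\mathcal S(m,\ell)$ is at most $C(1+\ell^2\sqrt n)$.*

## 4. Rate of Testing

For $0<s\le1$, let $\mathcal H_s$ be the set of vectors $(F(i/n))_{i\le n}$, where $F:[0,1]\to[-1,1]$ satisfies $|F(u)-F(u')|\le|u-u'|^s$. In this section $r=2\vee\lceil2/q\rceil$ and $n\ge16\vee r$, so constants depend only on $\alpha,\beta,q$.

**Corollary 1.** *For $q>0$ and $0<s\le1$,*
$$cn^\kappa\le\Lambda_q(\mathcal H_s)\le Cn^\kappa,\qquad \kappa=\max\Big\{0,\ \frac14-s,\ (1-2s)\frac{(2-q)_+}{2(2+q)}\Big\}.$$
*The loss is thus bounded if and only if $s\ge s_0$, where $s_0=1/4$ for $q\ge2$ and $s_0=1/2$ for $q<2$.*

Moments beyond the second do not lower the threshold, and it doubles as soon as the second is lost. The lower bound concerns the worst subclass of $\mathcal H_s$. It does not assert a loss for the particular class defined by Euclidean separation. The upper bound applies to all subclasses, including the unions that arise in adaptation.

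**Corollary 2.** *Let $\mathcal M$ be a collection of partitions, with positive weights $\alpha_m$ summing to $\alpha$, and put $x_m=\log(1/\alpha_m)$. For $C$ large enough, the class of $f\in\mathcal H_{s_0}$ such that*
$$\|f\|^2\ge\min_{m\in\mathcal M}\big\{\|f-\Pi_mf\|^2+C(\sqrt{D_mx_m}+x_m)\big\}\tag{4}$$
*is $q$-detectable. So is the class*
$$\bigcup_{s_0\le s\le1}\Big\{f\in\mathcal H_s:\ \frac{\|f\|}{\sqrt n}\ge C\Big(\frac{\sqrt{\log\log n}}n\Big)^{2s/(1+4s)}\Big\}.$$

For these normalized balls, the condition $s\ge1/4+1/p$ with $2p\ge4$ moments can therefore be replaced by $s\ge1/4$ with two moments.

## 5. Proofs

The three lemmas are proved in Section 5.6. We use throughout that the total variation distance is at most $\frac12\sqrt{\chi^2}$, where $\chi^2$ is the chi-square divergence.

### 5.1. Proof of Theorem 1

The first lemma describes the local statistics.

**Lemma 1.** *Let $f\in\mathcal S(m,\ell)$, let the errors be admissible, and let $i$ belong to a block $B$. Put $\psi_i=E\bar g_i(y)$. Then $E\bar g_i(y)^2\le C_0^2\tau^2$ and*
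$$|\psi_i-f_i|\le CK_1^{-q_1}(|f_i|+\ell),\tag{5}$$
$$|\psi_i-f_i|\le C\big(K_1^{-q_1}\ell+K_2^{-q_2}|f_i|+f_i^2+\ell^2\big),\tag{6}$$
$$Eh_B(y)\ge cf_i^2-13\ell^2.\tag{7}$$

The second is a negative moment inequality, in the spirit of the reverse hypercontractivity of Borell (1982).

**Lemma 2.** *Let $X$ have independent coordinates with $EX_j^2\le1$. If $p$ is multilinear and $p(EX)\ne0$, then*
$$E[1/S_p(X)]\le1/p(EX)^2.$$

*Level.* The monomials $w_A$ are orthonormal, so
$$E_wS_p(wx)=\sum_J\sum_{A\supset J}p_A^2\,x_{A\setminus J}^2\prod_{j\in J}(2x_j^2+2)=V_p(x).$$
Also $V_p(wx)=V_p(x)$. The function $\bar g_i$ is odd, and $h_B$ is odd in $y_{i_1}$. Under $H_0$, each $X^k$ therefore has the distribution of $wX^k$. Each ratio in (3) has expectation one, and Markov's inequality gives the level.

*Power.* Fix an alternative. Every point $v'$ of the convex hull satisfies $\langle v,v'\rangle\ge M$. Hence $\sum_kp_k(G^k)\ge1$, and $p_k(G^k)\ge1/(2r)$ for some $k$.

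Write $S=S_{p_k}(X^k)$ and $V=V_{p_k}(X^k)$. By Lemma 1 and $|h_B|\le1$, we have $E(X^k_j)^2\le1$. Thus $EV\le\|v_k\|^2/M^2\le1/M$, and Lemma 2 gives $E(1/S)\le4r^2$. By the Markov and Cauchy–Schwarz inequalities,
$$P\Big(\frac SV<\frac{2r}\alpha\Big)\le\sqrt{\frac{2r}\alpha}\;E\sqrt{\frac VS}\le\sqrt{\frac{8r^3}{\alpha M}}.\qquad\square$$

### 5.2. Proof of Theorem 2

Let $\mathcal F\subset\mathcal S(m,\ell)$ fail to be $q$-detectable. By Theorem 1, $M<M_0:=8r^3/(\alpha\beta^2)$. Some finite convex combination in the definition of $v$ then has squared norm below $M_0$. Regard its weights as a prior on the alternatives. Since $\langle\Psi(x),\Psi(x')\rangle=\prod_j(1+x_jx_j'/5)$, each of the random vectors $Z=G^k(\omega)$ satisfies
$$|Z_j|\le1\ \text{ for all }j,\qquad E\prod_j(1+Z_jZ_j'/5)\le M_0.\tag{8}$$
Here $E$ refers to the prior, and a prime denotes evaluation at an independent copy of $\omega$.

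We shall show that the induced prior on $f$ is hard to detect in Gaussian noise. For any random vector $Z$ on this finite probability space, define
$$\mathcal E(Z)=Ee^{\langle Z,Z'\rangle},\qquad [Z]=\inf\{u>0:\ \mathcal E(Z/u)\le2\}.$$

**Lemma 3.** *The functional $[\cdot]$ is a finite seminorm, with the following properties.*

(a) *If $|Z|\le W$ coordinatewise, then $[Z]\le[W]$. The constant vector $\mathbf 1\in\mathbb R^D$ has $[\mathbf 1]\le2\sqrt D$.*

(b) *If $u\ge1$, then $\mathcal E(Z/u)\le\mathcal E(Z)^{1/u^2}$.*

(c) *If (8) holds, then $[Z]\le C(1+[Z^2]^{1/2})$.*

(d) *If $\theta$ is a random scalar with $|\theta|\le1$, then $[\theta Z]\le\sqrt2\,[Z]$.*

Fix $k\in\{1,\dots,2r-1\}$. Let $t_j$ be the value of $f$ at the $k$th point of $B_j$, or zero if there is none. Put
$$\psi=C_0\tau G^k,\qquad H=G^0,\qquad\Delta=1+\ell^2\sqrt n.$$
Inequalities (5)–(7) hold coordinatewise for $t,\psi,H$, including at the coordinates set to zero.

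*Step 1: the squares.* By (7), $H_j\ge-13\ell^2$, so $H_j^2\le|H_j|\le H_j+26\ell^2$. Parts (a) and (c) of Lemma 3 give
$$[H]\le C\big(1+\sqrt{[H]+52\Delta}\,\big).$$
Hence $[H]\le C\sqrt\Delta$. Applying (7) and (a) again, we obtain
$$[t^2]\le C\Delta.\tag{9}$$
Let $x=\ell\vee n^{-1/4}$. Since $|t_j|\le t_j^2/x+x$ and $\Delta\le2x^2\sqrt n$,
$$[\,|t|\,]\le Cx\sqrt n.\tag{10}$$

*Step 2: the means of the local statistics.* By (5), $\psi_j^2\le C(t_j^2+\ell^2)$, so $[\psi^2]\le C\Delta$. Part (c), applied to $G^k$, yields
$$[\psi]\le C(\tau+\sqrt\Delta)\le C\lambda_n.$$

*Step 3: the bias.* If $\ell\ge n^{-1/4}$, then (5), (10) and (2) give
$$[t-\psi]\le CK_1^{-q_1}\ell\sqrt n\le C\tau.$$
If $\ell<n^{-1/4}$, then $\Delta\le2$. Now (6), (9), (10) and (2) give
$$[t-\psi]\le C\big(K_1^{-q_1}\ell\sqrt n+K_2^{-q_2}n^{1/4}+1\big)\le C\tau.$$

*Conclusion.* Steps 2 and 3 show that $[t]\le C\lambda_n$. The vector $f$ is the sum of the $2r-1$ vectors $t$, each placed on its own coordinates. Hence $[f]<u$ for some $u\le C\lambda_n$.

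The chi-square divergence of the prior mixture of the $\mathcal N(f,\sigma^2I)$ from $\mathcal N(0,\sigma^2I)$ equals $\mathcal E(f/\sigma)-1$. For $\sigma\ge u$, part (b) bounds it by $2^{u^2/\sigma^2}-1$. Once $\sigma\ge Cu$, the total variation distance is below $1-\alpha-\beta$, and no Gaussian test has the required level and power. Therefore $\sigma_G(\mathcal F)\le C\lambda_n$. $\square$

### 5.3. Proof of Theorem 3

Put $\delta_0=(1-\alpha-\beta)/3$, and define $b>0$ by $E|b\xi_1|^q=1/2$. Consider a prior on signals and admissible error distributions, under which $f\in\mathcal F$ with probability at least $1-\delta_0$. Suppose the resulting distribution of $y$ is within $\delta_0$ of a null distribution in total variation. Then $\mathcal F$ is not $q$-detectable, since otherwise $1-\beta-\delta_0\le\alpha+\delta_0$.

We apply this to three examples. Below, $\delta\in(0,1]$ is a small enough constant.

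**Example A: a constant signal.** Take $\mathcal F=\{\delta n^{-1/2}\mathbf 1\}$ and errors $\mathcal N(0,b^2)$. This class is not $q$-detectable, and $\sigma_G(\mathcal F)\ge c$.

**Example B: arbitrary signs.** Take $\mathcal F=\{-L,L\}^n$, the uniform prior and errors $\mathcal N(0,b^2)$. The distribution of $y$ is itself a null distribution, so $\mathcal F$ is not $q$-detectable.

In Gaussian noise, the signal raises $E\|y\|^2$ by $nL^2$. The variance of $\|y\|^2$ is at most $2n\sigma^4+4nL^2\sigma^2$ under both hypotheses. Chebyshev's inequality gives $\sigma_G(\mathcal F)\ge cLn^{1/4}$.

**Example C: a hidden imbalance of signs.** Let $d\in\{1,r\}$, and suppose the indices are divided into $n/d$ cells of size $d$. Let $1\le N\le n$, with $N\le\sqrt n$ if $d\ge2$. We construct a class that is not $q$-detectable, whose members are constant on cells and bounded by $\sqrt{N/n}$, and for which
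$$\sigma_G(\mathcal F)\ge cN^{\vartheta(dq)}.\tag{11}$$
Example A suffices if $dq\ge2$, or if $N$ is below any fixed constant. Assume therefore that $dq<2$ and that $N$ is large. Put
$$a=\delta\sqrt{N/n},\qquad K=N^{1/(2+dq)},\qquad\rho=K^{-q},\qquad\gamma=(\rho/2)^d.$$
Let $\mathcal F$ consist of the vectors equal to $a\zeta_j$ on cell $j$, where $\zeta_j=\pm1$ and $\sum_j\zeta_j\ge\gamma n/(2d)$. For these vectors,
$$n^{-1/2}\sum_if_i\ge a\gamma\sqrt n/2=\delta2^{-d-1}N^{\vartheta(dq)}.$$
The test based on $\sum_iy_i$ proves (11).

*The prior.* For $0\le x\le\rho$, the distribution
$$\nu_x=(1-x)\mathcal N(0,b^2)+x\,\mathcal N(0,b^2K^2)$$
has absolute moment of order $q$ at most one. Set $\phi(1)=1$ and $\phi(0)=\rho-1$. Independently for each cell, draw $(\zeta,u)\in\{\pm1\}\times\{0,1\}^d$ with probability
$$2^{-d-1}\Big(1+\zeta\prod_{i=1}^d\phi(u_i)\Big).$$
The signal on the cell is $a\zeta$. Given the draw, the errors are independent with distributions $\nu_{\rho u_i}$, so they are admissible.

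Let $W_i$ indicate that the $i$th error comes from the component of variance $b^2K^2$. Then
$$\frac12\sum_{u_i}\phi(u_i)P(W_i=0\mid u_i)=0,\qquad\frac12\sum_{u_i}\phi(u_i)P(W_i=1\mid u_i)=\frac\rho2.$$
Let $\pi$ be the product of $d$ Bernoulli distributions with parameter $\rho/2$. Summing over $u$, we get
$$P(\zeta,W=e)=\tfrac12\pi(e)\big(1+\zeta\mathbf 1_{e=(1,\dots,1)}\big).\tag{12}$$
So $\zeta$ is uniform given $W$, except on an event of probability $\gamma$. On that event, $\zeta=1$ and all errors of the cell have the large variance.

In particular, $E\zeta=\gamma$. By Chebyshev's inequality, the prior probability of $f\notin\mathcal F$ is at most $4d/(n\gamma^2)\le CN^{-2\vartheta(dq)}$. This is at most $\delta_0$ for large $N$.

*The null distribution.* We reveal $W$ along with $y$, which can only increase the distance. Under the null, $W$ also has distribution $\pi$.

If $d\ge2$, take i.i.d. errors $\nu_{\rho/2}$. Given $W\ne(1,\dots,1)$, the likelihood ratio of a cell has second moment at most $\cosh(da^2/b^2)$, by (12). Given $W=(1,\dots,1)$, it has second moment $\exp(da^2/(bK)^2)$. The divergence of one cell is thus at most $C(a^4+\gamma a^2K^{-2})$.

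If $d=1$, take i.i.d. errors equal to $aw_i$ plus an independent variable with distribution $\nu_{\rho/2}$. The likelihood ratio is one when $W=0$, and $1+\tanh(ay/(bK)^2)$ when $W=1$. The divergence of one cell is at most
$$\gamma a^2(a^2+b^2K^2)/(bK)^4\le C\gamma a^2K^{-2}.$$

Finally, $n\gamma a^2K^{-2}\le\delta^2$, and $na^4\le\delta^4$ when $d\ge2$. The cells are independent, so the total divergence is at most $e^{C\delta^2}-1$. For small $\delta$, $\mathcal F$ is not $q$-detectable.

**Conclusion.** Part 2 follows from Example B and from Example C with $d=1$ and $N=nL^2$.

For part 1, Example C with $d=r$ and $N=\sqrt n$ gives the first term of $\lambda_n$. If $n\ell^2\ge4$, part 2 gives the other two, because $[-\ell/2,\ell/2]^n\subset\mathcal S(m,\ell)$. Otherwise those two terms are bounded by a constant, while the first is at least one. $\square$

### 5.4. Proof of Theorem 4

For an admissible error, let $\varphi_i$ be the density of $\varepsilon_i+\xi_i$. It is even, bounded by $1/2$ and $1$-Lipschitz. It is at least $c$ on $[-1,1]$, since $P(|\varepsilon_i|\le2^{1/q})\ge1/2$. Moreover,
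$$E(2\Phi(y_i)-1)=E\operatorname{sign}(y_i+\xi_i)=2\int_0^{f_i}\varphi_i(u)\,du.\tag{13}$$

In the construction of the test, replace $\bar g_i(y)/(C_0\tau)$ by $2\Phi(y_i)-1$, and keep only the alternatives with identically distributed errors. The proofs of Theorem 1, (8) and (9) are unchanged.

By (13), for $k\ge1$ we have $|G^k|\le|t|$ and $|G^k-\theta t|\le t^2$. Here $\theta=2\varphi_1(0)\in[c,1]$ depends on $\omega$ but not on the coordinate. Lemma 3(a) and (c) give
$$[\theta t]\le[G^k]+[t^2]\le C\Delta.$$
Part (d), with the scalar $c/\theta$, gives $[t]\le C\Delta$. We conclude as in Section 5.2. $\square$

### 5.5. Proof of the corollaries

*Corollary 1.* Divide the indices into intervals with between $r$ and $2r-1$ points. Then $\mathcal H_s\subset\mathcal S(m,\ell)$ with $\ell=(2r/n)^s\le2$. Since $rq\ge2$, Theorem 2 gives the upper bound.

By linear interpolation, $\mathcal H_s$ contains $[-L,L]^n$ with $L=n^{-s}/2$. If $nL^2\ge1$, part 2 of Theorem 3 gives the lower bound. Otherwise $n^\kappa\le2$, and Example A gives it. $\square$

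*Corollary 2.* By Corollary 1, there is a constant $\sigma>\Lambda_q(\mathcal H_{s_0})$. In Gaussian noise of level $\sigma$, reject if
$$\|\Pi_my\|^2/\sigma^2\ge D_m+2\sqrt{D_mx_m}+2x_m$$
for some $m$. The inequality $P(\chi_d^2\ge d+2\sqrt{dx}+2x)\le e^{-x}$ of Laurent and Massart (2000) shows that the level is at most $\alpha$.

With $\nu=\|\Pi_mf\|^2/\sigma^2$, the statistic has mean $D_m+\nu$ and variance $2D_m+4\nu$. Under (4), some $m$ satisfies $\sigma^2\nu\ge C(\sqrt{D_mx_m}+x_m)$. Since $x_m\ge\log(1/\alpha)$, Chebyshev's inequality gives power at least $1-\beta$ for large $C$. The class thus has $\sigma_G\ge\sigma$, so it is $q$-detectable.

For the second assertion, use the partitions induced by $k$ equal intervals, where $k\le2n$ is a power of two. Give them equal weights. Then $D_m\le k$, $x_m\le C\log\log n$, and $\|f-\Pi_mf\|^2\le nk^{-2s}$ on $\mathcal H_s\subset\mathcal H_{s_0}$. The number
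$$k_*=(n/\sqrt{\log\log n})^{2/(1+4s)}$$
lies between $\log\log n$ and $n$. A choice of $k\in[k_*,2k_*]$ bounds the right side of (4) by
$$C\sqrt{k_*\log\log n}=Cn(\sqrt{\log\log n}/n)^{4s/(1+4s)}.\qquad\square$$

### 5.6. Proof of the lemmas

*Proof of Lemma 1.* Work on the block $B$, and put $\eta=\varepsilon+\xi$. The minimum of nonnegative numbers is at most the geometric mean of any $r$ of them. Since $q_1\le q$ and $q_2/r\le q$, independence gives, uniformly in $u\in[-1,1]^B$,
$$E|u_i+\eta_i|^{q_1}\le C,\qquad E\min_{k\in B}|u_k+\eta_k|^{q_2}\le C.\tag{14}$$
By construction,
$$|g_i(z)|\le(|z_i|\wedge K_1)+2r\big(K_2\wedge\min_k|z_k|\big).$$
For $x\ge0$ and $0<a\le2$, we have $(x\wedge K)^2\le K^{2-a}x^a$. Together with (14) and Jensen's inequality, this gives $E\bar g_i(y)^2\le C_0^2\tau^2$.

Next let $R_k=\{z:|z_k|<T_k(z)\}$. For $k\ne i$, membership in $R_k$ implies that $|z_i|\ge K_1$ and that $|z_k|$ is the unique smallest modulus. The sets $R_k$, $k\in B$, are therefore disjoint. Their union contains every $z$ with distinct moduli and $\min_k|z_k|<K_2$. Since $\eta$ has a density, (14) gives
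$$0\le1-\sum_kP(\eta\in R_k)\le CK_2^{-q_2}.\tag{15}$$

The level $T_k$ does not depend on $z_k$. As a function of $z_k$, the $k$th term of $g_i$ is odd and Lipschitz, with derivative $\mathbf 1_{R_k}$ almost everywhere. Its expectation vanishes when $f_k$ is replaced by zero, because $\eta_k$ is symmetric and independent of the other coordinates. Integrating the derivative gives
$$\psi_i=\sum_{k\in B}\theta_kf_k,\qquad\theta_k=\int_0^1P(f^{k,x}+\eta\in R_k)\,dx,$$
where $f^{k,x}$ is $f$ with $f_k$ replaced by $xf_k$.

The complement of $R_i$, and each $R_k$ with $k\ne i$, lie in $\{|z_i|\ge K_1\}$. By (14),
$$0\le1-\theta_i\le CK_1^{-q_1},\qquad0\le\theta_k\le CK_1^{-q_1}\quad(k\ne i).$$
This proves (5), since $|f_k|\le|f_i|+\ell$.

Conditioning on $\varepsilon$ shows that the total variation distance between $u+\eta$ and $\eta$ is at most $\|u\|$. With (15), this yields
$$\Big|1-\sum_k\theta_k\Big|\le C(K_2^{-q_2}+|f_i|+\ell).$$
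Now (6) follows from the identity
$$\psi_i-f_i=\sum_{k\ne i}\theta_k(f_k-f_i)-\Big(1-\sum_k\theta_k\Big)f_i.$$

Finally, (13) and the bounds on $\varphi_i$ hold for all admissible errors. They give $Eh_B(y)=\theta f_{i_1}f_{i_2}$ for some $\theta\in[c,1]$. If $|f_i|\ge2\ell$, then $f_{i_1}f_{i_2}\ge f_i^2/4$. Otherwise $|f_{i_1}f_{i_2}|\le9\ell^2$ and $f_i^2\le4\ell^2$. Both cases give (7). $\square$

*Proof of Lemma 2.* First let $X$ be real with $EX^2\le1$, and put $Y=X-EX$. We claim that, for vectors $u\ne0$ and $b$ of a Euclidean space,
$$E\,\frac1{\|u+Yb\|^2+(2X^2+2)\|b\|^2}\le\frac1{\|u\|^2}.\tag{16}$$
By scaling, take $\|u\|=1$. Put $U=Y\langle u,b\rangle$ and $A=1+2EU^2$. We have
$$2X^2+2\ge2X^2+2(EX)^2+2EY^2\ge Y^2+2EY^2.$$
Since $\|b\|^2\ge\langle u,b\rangle^2$, the denominator on the left of (16) is at least $A+2U+2U^2$, which is positive. Moreover,
$$(A+2U+2U^2)(A-2U+2U^2)=A^2+4(A-1)U^2+4U^4\ge A^2.$$
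As $EU=0$, the expectation in (16) is at most $(2A-1)/A^2\le1$. This proves the claim.

In the general case, put
$$S_k=\sum_{J\subset\{1,\dots,k\}}\big(\partial_Jp(X_1,\dots,X_k,EX_{k+1},\dots,EX_D)\big)^2\prod_{j\in J}(2X_j^2+2).$$
Then $S_0=p(EX)^2$ and $S_D=S_p(X)$. Condition on $X_1,\dots,X_{k-1}$, and split the sum according to whether $k\in J$. Since $p$ is affine in its $k$th variable, there are vectors $u,b$, indexed by the subsets of $\{1,\dots,k-1\}$, such that
$$S_{k-1}=\|u\|^2,\qquad S_k=\|u+(X_k-EX_k)b\|^2+(2X_k^2+2)\|b\|^2.$$
By (16) and induction, $S_k>0$ and $E(1/S_k)\le E(1/S_{k-1})$. $\square$

*Proof of Lemma 3.* All moments $E\langle Z,Z'\rangle^k=\|EZ^{\otimes k}\|^2$ are nonnegative, and
$$\mathcal E(Z)=\sum_{k\ge0}\|EZ^{\otimes k}\|^2/k!.$$
Hence $\mathcal E(Z/u)$ is continuous and nonincreasing in $u$, with limit one. So $[\cdot]$ is finite and homogeneous. The series also shows that appending coordinates to $Z$ cannot decrease $\mathcal E(Z)$.

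For $0\le x\le1$ and $U=xZ+(1-x)W$,
$$\langle U,U'\rangle+x(1-x)\langle Z-W,Z'-W'\rangle=x\langle Z,Z'\rangle+(1-x)\langle W,W'\rangle.$$
Append $\sqrt{x(1-x)}\,(Z-W)$ to $U$ and apply Hölder's inequality. This gives $\mathcal E(U)\le\mathcal E(Z)^x\mathcal E(W)^{1-x}$. The set $\{\mathcal E\le2\}$ is therefore convex, and $[\cdot]$ is a seminorm.

Part (a) follows from $\langle Z,Z'\rangle\le\langle W,W'\rangle$ and $e^{1/4}\le2$. Part (b) is Jensen's inequality.

For (c), let $u^2=1\vee[Z^2]$ and $x_j=Z_jZ_j'/(5u^2)$. By (8),
$$E\prod_j(1+x_j)=\sum_A(5u^2)^{-|A|}(EZ_A)^2\le M_0.$$
The choice of $u$ gives $E\exp(\sum_jx_j^2)\le2$. Since $e^x\le(1+x)e^{x^2}$ for $|x|\le1/5$, the Cauchy–Schwarz inequality yields
$$\mathcal E\big(Z/(\sqrt{10}\,u)\big)=E\exp\Big(\frac12\sum_jx_j\Big)\le\sqrt{2M_0}.$$
By (b), $[Z]\le Cu$.

For (d), the nonnegativity of the moments gives
$$\mathcal E(\theta Z)\le Ee^{\langle Z,Z'\rangle}+Ee^{-\langle Z,Z'\rangle}\le2\mathcal E(Z).$$
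Apply this to $Z/u$ with $u>[Z]$, and then use (b). $\square$
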